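# The Exact Polynomial-Time Accuracy of Sparse PCA with One Visible Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse principal component analysis (PCA) becomes easier when one coordinate of the spike is large enough to be found from the sample variances. We determine exactly how much of the spike can then be recovered in polynomial time. For every profile of magnitudes in this regime, an explicit stopping rule gives the best achievable squared overlap, up to a factor $1+o(1)$ in the sample size. One algorithm attains this value in $O(np\log^2p)$ operations, without knowing the sparsity, the signal strength or the profile. Assuming the partite hypergraph planted clique conjecture, no polynomial-time estimator does better, even if it knows all three. As an application, we find the exact constant in the condition $\lambda\gtrsim\|v\|_\infty^{-1}$, $n\gtrsim k\log p$ of Cai, Xian and Ying, and show that a statistical–computational gap remains below it.

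## 1. Introduction

In the single-spiked covariance model we observe

$$x_i=g_iu+\xi_i,\qquad u=\sqrt\lambda\,v,\qquad i=1,\dots,n,\tag{1}$$

where $v\in\mathbb R^p$ is a $k$-sparse unit vector, and $g_i\sim\mathcal N(0,1)$ and $\xi_i\sim\mathcal N(0,I_p)$ are independent. We measure a unit estimate $\hat v$ by its *overlap* $\langle\hat v,v\rangle^2$.

For constant $\lambda$ and $k\ll\sqrt p$, exhaustive search needs about $k\log p$ samples, while efficient methods are believed to need about $k^2$. Cai, Xian & Ying (2025) showed that one large entry of $v$ changes this. They locate the largest sample variance, which we call the *pivot*, and threshold the corresponding covariance column. This succeeds when $\lambda\ge C_1\|v\|_\infty^{-1}$ and $n\ge C_2k\log p$ for large enough constants.

Coordinates found through the pivot can be used to find others. This process may exhaust the spike or stall partway, and a constant factor in $n$ can decide which. Bounds up to constants therefore cannot answer the following question:

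*Once a pivot is available, exactly how much of a given spike can be recovered in polynomial time?*

### 1.1. Contributions

- **A formula for every profile.** Sort the squared entries of $u$ as $a_1\ge a_2\ge\cdots$ and put $A_J=a_1+\dots+a_J$. The optimal overlap is $A_J/\lambda$ for the first $J$ such that $\frac{nA_J}{1+A_J}a_j<\theta_j$ for all $j>J$. The thresholds $\theta_j$ are explicit.
- **An algorithm that attains it** for all profiles at once, in nearly linear time (Theorem 3.1). This result is unconditional.
- **A reduction that preserves the leading constant** (Theorem 3.2). It applies to all polynomial-time estimators in the Gaussian model (1).
- **Explicit consequences** for the condition of Cai et al., for a peak of constant size, and for power-law spikes (Section 4).

**Notations:** We write $\ell=\log p$, $y_+=\max\{y,0\}$, and $\bar\Phi$ for the standard normal tail. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The projector onto a subspace $V$ is $\Pi_V$, and $x_D$ is $x$ with its entries outside $D$ set to zero. Limits are as $p\to\infty$, and "w.h.p." means with probability $1-o(1)$.

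## 2. Preliminaries and Related Work

### 2.1. Preliminaries

A *profile* is a sequence $a_1\ge\dots\ge a_k>0$, with partial sums $A_j$ and total $\lambda=A_k$. Let $\mathcal U(a)$ consist of the vectors $u\in\mathbb R^p$ with

$$\big|\#\{l:u_l^2\ge y\}-\#\{j:a_j\ge y\}\big|\le\ell^{-1}\,\#\{j:a_j\ge y\}\quad\text{for all }y>0 .$$

Positions and signs are thus unknown, and the histogram of magnitudes is fixed up to a vanishing relative error. We write $v=u/\|u\|$. Integrating over $y$ shows that every $u\in\mathcal U(a)$ satisfies

$$\max_lu_l^2=a_1,\qquad \big|\|u\|^2-\lambda\big|\le\lambda/\ell,\qquad\sum_{l:\,u_l^2\ge a_j}u_l^2\ge(1-1/\ell)A_j.\tag{2}$$

The profile and $n$ may depend on $p$ in any way, provided that for some fixed $\delta\in(0,1)$,

$$\lambda\ge\delta,\qquad n\ge\delta k\ell,\qquad n\lambda^2\le p^{1-\delta},\qquad n\min\{1,a_1^2\}\ge p^\delta.\tag{3}$$

The first two conditions hold in the regime of Cai et al. The third says that ordinary PCA fails. The fourth says that the pivot is visible on the diagonal.

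Our hardness assumption is the partite hypergraph planted clique conjecture of Brennan & Bresler (2020), in the following form. Split $N$ vertices into $q$ known parts of equal size. Under the null, each $r$-subset is a hyperedge independently with probability $1/2$. Under the alternative, a clique is also planted on one uniformly random vertex from each part.

**Conjecture 2.1.** *Fix $r\ge3$ and $c>0$, and let $q\le N^{1/2-c}$. For every sequence of randomized polynomial-time tests, the sum of the two error probabilities is at least $1-o(1)$.*

Tests and estimators may be nonuniform. As is customary, they may use real arithmetic and sample Gaussian variables.

### 2.2. Related Work

**Nonflat spikes.** The column method of Cai et al. (2025) refines diagonal thresholding (Johnstone & Lu, 2009), using an idea from phase retrieval (Wu & Rebeschini, 2021). The strongest profile-dependent guarantee we know is that of Xu, Wang & Eldar (2025). For constant $\lambda$, their iterative method succeeds with $n\gtrsim\max_j jA_j^{-2}\log p$. These are sufficient conditions with unspecified constants.

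**Lower bounds.** Reductions from planted clique give the order of the computational threshold for worst-case spikes, up to subpolynomial factors (Berthet & Rigollet, 2013; Brennan, Bresler & Huleihel, 2018; Brennan & Bresler, 2019). Exact asymptotics are known for message passing (Deshpande & Montanari, 2014; Barbier, Macris & Rush, 2020) and for first-order methods in proportional regimes (Celentano, Montanari & Wu, 2020). Those results do not cover all efficient algorithms.

**Side information.** Azar & Nadler (2024) study sparse Gaussian mixtures with some labeled samples, which play a role similar to the pivot. They analyze screening followed by PCA and prove a low-degree lower bound with a different constant. Our function $\rho$ below extends the sparse detection boundary of Ingster (1997) and Donoho & Jin (2004), which is $\rho(\beta,\beta)$.

**Borrowed tools.** The algorithm is a form of message passing. Its analysis uses Gaussian conditioning (Bolthausen, 2014), and its weighting of orthogonalized scores resembles the decoder of Joseph & Barron (2014). The reduction uses rejection kernels (Ma & Wu, 2015), random rotations (Brennan & Bresler, 2019), and centered design matrices (Brennan & Bresler, 2020; Bresler & Jiang, 2023). We add two ingredients: a recursion that replaces a pivot by a polynomially weaker one, and a design that handles many variance scales at once.

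## 3. Main Results

### 3.1. Proposed Algorithm

A unit direction $f$ with $\langle f,u\rangle^2=E$ acts as a pivot. Correlating the data with its projection on $f$ gives roughly $mu+z$, where $z$ is standard Gaussian and $m^2=nE/(1+E)$. Thresholding this vector may give a better direction. To lose no constant, every round must reuse almost all the samples, so we orthogonalize against earlier rounds.

Let $T=\lceil\ell^2\rceil$. Define, entrywise,

$$\mathcal H_\tau(s)=s\,\mathbf 1\{|s|\ge\tau\},\qquad\phi_\tau(s)=\operatorname{sgn}(s)\min\{1,(|s|-\tau)_+\},$$

and let $\mathcal F(s)$ be the span of $\mathcal H_\tau(s)$ and $\phi_\tau(s)$ for $\tau=1,\dots,T$.

---

**Algorithm 1** Iterated pivoting

1. Set aside $T+1$ batches of $\lfloor n/\ell^3\rfloor$ samples, with sample covariances $\hat\Sigma_0,\dots,\hat\Sigma_T$. The other $n_1$ samples form the rows of $X$. Put $\psi(E)=n_1E/(1+E)$.
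2. Let $j_0=\arg\max_l(\hat\Sigma_0)_{ll}$ and $\hat u_0=0$. Let $V_1$ be a $T$-dimensional coordinate subspace containing $e_{j_0}$, chosen by any fixed rule.
3. For $t=1,\dots,T$:
   - Set $\hat u_t=\Pi_{V_t}(\hat\Sigma_t-I)e_{j_0}\big/\sqrt{(\hat\Sigma_t)_{j_0j_0}-1}$.
   - By Gram–Schmidt, choose a unit $f_t\in V_t$ orthogonal to $f_1,\dots,f_{t-1}$, with $\hat u_t\in\operatorname{span}(f_1,\dots,f_t)$ and $\langle f_t,\hat u_t\rangle\ge0$. Put $Q_t=\sum_{i\le t}f_if_i^\top$.
   - Let $h_t$ be the normalization of $(I-P_{t-1})Xf_t$, where $P_t=\sum_{i\le t}h_ih_i^\top$.
   - Set $\hat G_t=\big(\psi(\|\hat u_t\|^2)-\psi(\|\hat u_{t-1}\|^2)\big)_+^{1/2}$ and
   $$s_t=\Big(\sum_{i\le t}\hat G_i^2\Big)^{-1/2}\sum_{i\le t}\hat G_i\big[(I-Q_i)X^\top h_i+\hat G_i\hat u_i\big].$$
   - Set $V_{t+1}=V_t+\mathcal F(s_t)$.
4. Output $\hat v=\hat u_T/\|\hat u_T\|$, or any unit vector if some step was undefined.

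---

### 3.2. Computational Costs

Each round uses two products with $X$ and one covariance column. Maintaining orthonormal bases costs $O(pT^4)$ in total. Under (3), the overall cost is $O(np\log^2p)$.

### 3.3. Theoretical Results

For $\beta,\gamma\ge0$ with $\beta+\gamma<1$, define

$$\rho(\beta,\gamma)=\begin{cases}\big(\sqrt{1-\beta+\gamma}-\sqrt\gamma\big)^2,&\beta+3\gamma\le1,\\[2pt](1-\beta-\gamma)/2,&\beta+3\gamma\ge1.\end{cases}$$

This function is continuous and decreasing in each argument. To each rank $j\le k$ assign

$$\beta_j=\log_pj,\qquad\gamma_j=\big(\log_p(nja_j^2)\big)_+,\qquad\theta_j=2\rho(\beta_j,\gamma_j)\,\ell .$$

For $\kappa>0$, let $J(\kappa)$ be the smallest $J\in\{1,\dots,k\}$ such that

$$\kappa\,\frac{nA_J}{1+A_J}\,a_j<\theta_j\quad\text{for all }J<j\le k,\tag{4}$$

and put $\omega(\kappa)=A_{J(\kappa)}/\lambda$.

When $\gamma_j=0$, the threshold is the familiar $2\log(p/j)$. When $\gamma_j>0$ it is smaller. Informally, recovering only a fraction $p^{-\gamma_j}$ of the energy near rank $j$ already gives a stronger pivot.

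**Theorem 3.1** (Upper bound). *Assume (3) and fix $\epsilon\in(0,1)$. Uniformly over $u\in\mathcal U(a)$, the output of Algorithm 1 satisfies w.h.p.*

$$\langle\hat v,v\rangle^2\ge\omega(1-\epsilon)-\epsilon .$$

**Theorem 3.2** (Lower bound). *Assume (3) and Conjecture 2.1, and fix $\epsilon\in(0,1)$. Every polynomial-time estimator, even one that knows the profile, satisfies for all large $p$*

$$\inf_{u\in\mathcal U(a)}\mathbb P_u\big\{\langle\hat v,v\rangle^2\ge\omega(1+\epsilon)+\epsilon\big\}<\epsilon .$$

The proofs are in Appendices A.2 and A.3. The reduction loses a small power of $p$. It still gives the exact constant because a margin $1+\epsilon$ in (4) enters a Gaussian exponent, where it becomes a power of $p$.

**Corollary 3.3** (Optimality for every profile). *Under the assumptions of Theorem 3.2, suppose a polynomial-time estimator with $n$ samples reaches overlap $\omega_p$ with probability at least $\epsilon$ throughout $\mathcal U(a)$. Then Algorithm 1 with $\lceil(1+\epsilon)n\rceil$ samples reaches overlap $\omega_p-\epsilon$ w.h.p. throughout $\mathcal U(a)$.*

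*Proof.* Multiplying $n$ by a constant changes every $\theta_j$ by a factor $1+o(1)$, uniformly in $j$. Apply both theorems with $\epsilon/4$, and use $(1+\epsilon)(1-\epsilon/4)>1+\epsilon/4$. ∎

## 4. Explicit Thresholds

In this section $k=p^{\beta+o(1)}$ with $0<\beta<1$. All statements of optimality assume Conjecture 2.1 and refer to the class $\mathcal U(a)$ of the stated profile. The proofs are in Appendix A.4.

**Corollary 4.1** (The condition of Cai et al.). *Let $\|v\|_\infty^2=p^{-\gamma+o(1)}$ with $0<\gamma<\min\{\beta,1-\beta\}$. Let $\lambda=C_1\|v\|_\infty^{-1}$ and $n\sim C_2k\log p$ for constants $C_1,C_2>0$.*

1. *If $C_1^2C_2>2\rho(\beta,\gamma)$, Algorithm 1 has overlap tending to $1$ for every such spike.*
2. *If $C_1^2C_2<2\rho(\beta,\gamma)$ and the other $k-1$ magnitudes are equal, the optimal polynomial-time overlap tends to $0$. Exhaustive search has overlap tending to $1$.*

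**Corollary 4.2** (Constant signal strength). *Fix $\lambda$ and let $n\sim Ck\log(p/k)$ for a constant $C>0$.*

1. *Suppose $\|v\|_\infty^2=b\in(0,1)$ is fixed and the other magnitudes are equal. Put $C^*=\frac{2(1+\lambda b)}{\lambda^2b(1-b)}$. The optimal polynomial-time overlap tends to $b$ if $C<C^*$, and to $1$ if $C>C^*$.*
2. *Suppose $a_j\propto j^{-s}$ with $1/2<s<1$. The optimal polynomial-time overlap tends to $\min\{1,y\}$, where $y>0$ solves*
$$2(1+\lambda y)\,y^{(2s-1)/(1-s)}=C\lambda^2(1-s).$$

In the first case, below $C^*$, no efficient method improves on returning the pivot's basis vector. In the second case $\lambda\|v\|_\infty\to0$, so the condition of Cai et al. does not hold.

## 5. Conclusions

With a visible pivot, the polynomial-time accuracy of sparse PCA is given by rule (4), and one nearly linear-time algorithm attains it. The results are asymptotic, and we make no claim about performance at moderate $p$. The lower bound is conditional, and we do not know whether ordinary planted clique suffices for it. Spikes with no visible coordinate fall outside (3).

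# A. Proofs

Throughout, $p$ is large and $c,C>0$ depend only on fixed parameters. The symbol $\mathfrak o$ denotes a quantity bounded in absolute value by $p^{-c}$, uniformly in all indices. Condition (3) and $ja_j\le\lambda$ give

$$n\le p,\qquad k\le p^{1-\delta},\qquad\beta_j+\gamma_j\le1-\delta,\qquad\delta\ell\le\theta_j\le2\ell .$$

Besides the scalar Chernoff and Bernstein inequalities, we use these standard facts (Vershynin, 2018; Tropp, 2012).

- **(F1)** An $n\times d$ standard Gaussian matrix $W$ with $d\le n$ satisfies $\|W^\top W/n-I\|\le C\sqrt{d/n}$ with probability at least $1-2e^{-d}$.
- **(F2)** For fixed $f,f'$ and $n\ge\ell$ Gaussian samples, $|f^\top(\hat\Sigma-\Sigma)f'|^2\le C(f^\top\Sigma f)(f'^\top\Sigma f')\ell/n$ with probability at least $1-p^{-3}$.
- **(F3)** Suppose a $d_1\times d_2$ matrix has independent centered entries bounded by $b$, and the variances in each row and column sum to at most $\sigma^2$. Its norm exceeds $t$ with probability at most $(d_1+d_2)\exp(-t^2/(2\sigma^2+bt))$.
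- **(F4)** Uniformly for $y\le4\sqrt\ell$, we have $\bar\Phi(y+O(1))=p^{o(1)}e^{-y_+^2/2}$. For $y,y'\ge0$, we have $\bar\Phi(y+y')\le e^{-y'^2/2}\bar\Phi(y)$.

## A.1. Technical Lemmas

The first two lemmas serve the upper bound. In Algorithm 1, write $X=gu^\top+\Xi$.

**Lemma A.1.** *On an enlarged probability space there are standard Gaussian vectors $\zeta_t\in\mathbb R^{n_1}$ and $z_t\in\mathbb R^p$ such that*

$$(I-P_{t-1})\Xi f_t=(I-P_{t-1})\zeta_t,\qquad(I-Q_t)\Xi^\top h_t=(I-Q_t)z_t.$$

*Each vector in the sequence $\zeta_1,z_1,\zeta_2,\dots$ is independent of $g$, the reserved batches, and all earlier vectors and queries.*

*Proof.* Suppose $P\Xi$ and $\Xi Q$ have been revealed, for the current projectors $P$ and $Q$. By induction and rotational invariance, $(I-P)\Xi(I-Q)$ is conditionally a standard Gaussian map between the two complements. The next query reveals one row or column of this map, in a basis determined by the past, and leaves the rest independent. Complete that row or column with independent Gaussian coordinates. ∎

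**Lemma A.2** (Thresholding makes progress). *Fix $\epsilon\in(0,1)$ and $c_0>0$. There is $c>0$ with the following property. Let $u\in\mathcal U(a)$, and let $m>0$ and $j$ satisfy*

$$M:=m^4/n\in[p^{\delta/2},p^{1-\delta/2}],\qquad m^2a_j\ge(1+\epsilon)\theta_j.$$

*Let $z\sim\mathcal N(0,I_p)$. Outside an event of probability $\exp(-p^c)$, if $\|z\|_\infty\le2\ell$, then every $s=mu+z+r$ with $\|r\|^2\le p^{-c_0}M$ satisfies*

$$\|\Pi_{\mathcal F(s)}u\|^2\ge\min\big\{p^cm^2/n,\ (1-\epsilon/4)A_j-p^{-c}m^2/n\big\}.$$

*Proof.* Put $x=mu$, $x_*=m\sqrt{a_j}\ge1$ and $\Pi=\Pi_{\mathcal F(s)}$. By symmetry assume $x\ge0$. For integers $1\le\tau\le3\sqrt\ell$, define

$$S_\tau=\sum_{l:\,x_l\ge1}\bar\Phi(\tau-x_l),\qquad N_\tau=pe^{-\tau^2/2}.$$

*Step 1: If $S_\tau\ge p^{c_1}M$ and $S_\tau^2\ge p^{c_1}MN_\tau$ for a constant $c_1>0$, then $\|\Pi x\|^2\ge p^{c_1-o(1)}M$.* This gives the first term of the minimum.

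Drop the index $\tau$. Both $\phi(s)$ and $\phi(x+z)$ are supported on
$$D=\{l:|x_l+z_l|\ge\tau-1\text{ or }|r_l|\ge1\}.$$
By (F4) and Chernoff's bound, $|D|\le p^{o(1)}(S+N)$.

Let $Y=\sum_{x_l\le4\ell}x_l\phi(x_l+z_l)$. Every summand has nonnegative mean, since $\phi$ is odd and nondecreasing. When $x_l\ge1$, that mean is at least

$$\int_\tau^{\tau+1}\big[\bar\Phi(y-x_l)-\bar\Phi(y+x_l)\big]dy\ge\tfrac12\bar\Phi(\tau+1-x_l).$$

Hence $\mathbb EY+\#\{l:x_l>4\ell\}\ge p^{-o(1)}S$. The summands are bounded by $4\ell$ and have total variance at most $p^{o(1)}(S+N)$. Bernstein's inequality gives $|Y-\mathbb EY|\le p^{-c_1/4}S$ except with probability $e^{-M}$.

Replacing $x+z$ by $s$ changes $Y$ by at most $4\ell\sqrt{|D|}\,\|r\|=\mathfrak oS$. If $x_l>4\ell$, then either $|r_l|\le x_l/4$ and $\phi(s_l)=1$, or $r_l^2\ge x_l+1$. In both cases $x_l\phi(s_l)\ge1-r_l^2$. Altogether $\langle\phi(s),x\rangle\ge p^{-o(1)}S$. Since $\|\phi(s)\|^2\le|D|$, the claim follows.

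*Step 2: The case $x_*<2\sqrt\ell$ and $\gamma_j\ge\gamma_0$,* where $\gamma_0>0$ is a constant chosen in Step 3.

Drop the index $j$ from $\beta$ and $\gamma$. Since $nja_j^2=jx_*^4/M$, we have $M=p^{\beta-\gamma+o(1)}$. Put

$$d=\min\{\gamma,(1-\beta-\gamma)/2\},\qquad t=1-\beta-\gamma+2d,\qquad\tau=\lceil\sqrt{2t\ell}\rceil.$$

In both branches of $\rho$ we have $\sqrt\rho=\sqrt t-\sqrt d$. Both $d$ and $\rho$ are bounded away from zero, and $x_*^2\ge2(1+\epsilon)\rho\ell$. Thus, for some $c_1>0$,

$$S_\tau\ge\tfrac j2\bar\Phi(\tau-x_*)\ge p^{\beta-d+2c_1},\qquad N_\tau\le p^{\beta+\gamma-2d}.$$

As $d\le\gamma$, Step 1 applies.

*Step 3: The remaining cases.* Let $\tau_0=\sqrt{2\log(p/M)}\in[\sqrt{\delta\ell},\sqrt{2\ell}]$. We claim that $x_*^2\ge(1+\epsilon/2)\tau_0^2$. This is clear if $x_*\ge2\sqrt\ell$. If $\gamma_j<\gamma_0$, then $j\le Mp^{\gamma_0}$. Since $\rho(\beta,\gamma)\to1-\beta$ uniformly as $\gamma\to0$, the claim holds for small enough $\gamma_0$. So $x_*\ge\tau_0+4\sigma\sqrt\ell$ for any sufficiently small constant $\sigma>0$.

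Let $\tau_1=\lceil\tau_0\rceil$, so that $N_{\tau_1}\le M$. If $S_{\tau_1}\ge p^{\sigma^2/4}M$, Step 1 applies. Otherwise $\sum_l\bar\Phi(\tau_1-x_l)\le2p^{\sigma^2/4}M$. By (F4) and Chernoff's bound, at most $8p^{-\sigma^2/4}M$ coordinates then violate

$$|z_l|\le\sigma\sqrt\ell+(\tau_1-x_l)_+.\tag{5}$$

Move those entries of $z$ into $r$. Now (5) holds for all $l$, and still $\|r\|^2=\mathfrak oM$.

Take $\tau=\lceil\tau_1+2\sigma\sqrt\ell\rceil$ and $D=\{l:|s_l|\ge\tau\}$. By (5):

- If $l\in D$ and $x_l<\tau_1$, then $|r_l|\ge\sigma\sqrt\ell$, so $|z_l|\le C|r_l|$.
- If $x_l\ge\tau_1$, then $|z_l|\le\sigma\delta^{-1/2}x_l$.
- If $x_l\ge x_*$ and $l\notin D$, then $x_l\le C|r_l|$.

Using (2), we obtain

$$\|s_D-x_D\|\le\sigma\delta^{-1/2}\|x_D\|+C\|r\|,\qquad\|x_D\|\ge(1-1/\ell)m\sqrt{A_j}-C\|r\|.$$

Since $s_D=\mathcal H_\tau(s)\in\mathcal F(s)$, we have $\|\Pi x\|\ge\|x_D\|-\|s_D-x_D\|$. Taking $\sigma$ small gives the second term of the minimum. ∎

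The next two lemmas serve the lower bound. Let $\mathsf W(w)$ be the law of $n$ independent rows from $\mathcal N(0,I+ww^\top)$. We write $\mathsf W(\alpha,w)$ when a scalar $\alpha$ is prepended to $w$. Below, $W$ always denotes a fresh standard Gaussian matrix.

**Lemma A.3** (Two transformations).

1. *If $Y\sim\mathsf W(w)$ and $\|F\|\le1$, then $YF^\top+W(I-FF^\top)^{1/2}\sim\mathsf W(Fw)$.*
2. *Let $\eta\in(0,1)$ and $x\sim\mathcal N(0,(1+\alpha^2)I_n)$. Given $x$, let $y\sim\mathcal N\big(\frac{\alpha\|x\|}{(1+\alpha^2)\sqrt{1-\eta}}w,I\big)$. Independently, let $Y'\sim\mathsf W\big(w/\sqrt{\eta(1+\alpha^2)}\big)$. With $h=x/\|x\|$, put*
$$Y=\sqrt{1-\eta}\,\big(hy^\top+(I-hh^\top)W\big)+\sqrt\eta\,Y'.$$
*Then $(x,Y)\sim\mathsf W(\alpha,w)$.*

*Proof.* The first part is a covariance computation. In the second, the rows of $Y$ given $x$ are independent Gaussians with means $\alpha x_iw/(1+\alpha^2)$ and covariance $I+ww^\top/(1+\alpha^2)$. This is their conditional law under $\mathsf W(\alpha,w)$. ∎

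**Lemma A.4** (Embedding a clique). *Fix $c>0$, let $n,d\le p$, and put $L=p^{-c}/\sqrt n$. Let $\nu_1,\dots,\nu_d$ be centered laws with $O(p)$ atoms in $[-\sqrt L,\sqrt L]$, whose variances $\varsigma_l$ satisfy $\sum_l\varsigma_l^2\le L^2$.*

*There is a problem covered by Conjecture 2.1, of size $p^{\Theta(1)}$ depending only on $p$ and $c$, and a polynomial-time map from its instances to lists of $2n\times d$ matrices. Up to total variation $o(1)$:*

- *under the null, each listed matrix is standard Gaussian;*
- *under the alternative, one listed matrix consists of two conditionally independent draws from $\mathsf W(w)$, where $w\sim\bigotimes_l\nu_l$.*

*Proof.* Fix an integer $H\ge\max\{2,5/c\}$. Put $K=\lceil p^{1/H}\rceil$ and $B=\lceil K^{1+1/H}\rceil$, so that $(B/K)^H\le2K$. Use order $2H+1$, with $(2H+1)K$ parts of size $B$. Conjecture 2.1 covers these parameters.

*Step 1: A Gaussian tensor.* Divide the parts into $2H+1$ modes of $K$ parts each, and keep the hyperedge indicators with one vertex in each mode. Replace each $1$ by a draw from $\mathcal N(1/\ell,1)$. Replace each $0$ by a draw with density proportional to $(2\varphi(y)-\varphi(y-1/\ell))_+$, where $\varphi$ is the normal density; rejection sampling does this efficiently. A fair bit becomes standard normal up to total variation $e^{-\Omega(\ell^2)}$. We may therefore work with a Gaussian tensor whose mean is $1/\ell$ on planted tuples and zero elsewhere.

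*Step 2: Slices at every scale.* Enumerate all guesses of one planted vertex in each of the first $2H$ modes, and of distinct planted vertices $t_0,\dots,t_H$ in the last mode. Each guess will produce one matrix of the list.

Let $H_0\le H$ be the largest integer with $(KB)^{H_0}\le2n$. For $0\le i\le H$, form a matrix $Z_i$ whose rows are indexed by modes $1,\dots,H_0$ and whose columns are indexed by modes $H+1,\dots,H+i$. Fix the last mode at $t_i$, and all other modes at their guesses. These matrices use disjoint entries. Place them side by side and add noise rows to obtain $Z$ with $2n$ rows.

For a correct guess, $Z=\ell^{-1}\mathbf 1_{\mathcal R}\mathbf 1_{\mathcal C}^\top+W$ for sets $\mathcal R$ and $\mathcal C$ of rows and columns, with

$$|\mathcal R|^2=K^{2H_0}\ge\frac{2n}{KB}\cdot\frac1{2K}\ge\frac n{K^4}.$$

The columns of $Z_i$ form $K^i$ known groups of size $B^i$, and each group contains exactly one element of $\mathcal C$.

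*Step 3: A design matrix.* Give coordinate $l$ the largest level $i\in\{0,\dots,H\}$ with $K^i\varsigma_l\le L$. The total variance at level $i<H$ is at most $\sum_l\varsigma_l^2K^{i+1}/L\le K^{i+1}L$. At level $H$ it is at most $pL\le K^HL$. So level $i$ splits greedily into $K^i$ blocks, possibly empty, each of total variance at most $2KL$. Match these blocks with the column groups of $Z_i$.

Define a matrix $\Gamma$ with $d$ rows and the same column indices as $Z$. In row $l$, put independent draws from $\nu_l$ in the group matched with the block of $l$, and zeros elsewhere. Then $w=\Gamma\mathbf 1_{\mathcal C}$ has law $\bigotimes_l\nu_l$. The variances in each column sum to at most $2KL$, and those in row $l$ sum to $B^i\varsigma_l\le2KL$. By (F3), $\|\Gamma\|^2\le K^2L$ w.h.p.

*Step 4: Rotation.* Draw a Haar orthogonal matrix $O$ of order $2n$ and an independent $\chi\sim\chi_{2n}$. Put $F=\ell\chi K^{-H_0/2}\Gamma$. W.h.p. $\|F\|^2\le4\ell^2K^4p^{-c}\le1$; if $\|F\|>1$, reset $F=0$. Output

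$$OZF^\top+W(I-FF^\top)^{1/2}.$$

Under the null this matrix is standard Gaussian. For a correct guess, unless $F$ was reset, it equals $gw^\top$ plus independent standard noise. Here $g=\chi O\mathbf 1_{\mathcal R}/\sqrt{|\mathcal R|}$ is standard Gaussian and independent of $w$. ∎

## A.2. Proof of Theorem 3.1

Put $E_t=\|\Pi_{V_t}u\|^2$, which is nondecreasing in $t$, and $\Delta=\ell^5/\sqrt n$. By (3), $\Delta(1+1/a_1)=\mathfrak o$. All statements below hold w.h.p., simultaneously for $t\le T$.

*Step 1: Estimating the projection.* By (F2), all diagonal entries of $\hat\Sigma_0$ have relative error at most $\Delta$. Hence $u_{j_0}^2=(1+\mathfrak o)a_1$. Changing the signs of $u$ and $g$ if necessary, assume $u_{j_0}>0$.

The space $V_t$ has dimension $O(\ell^4)$ and is independent of batch $t$. Applying (F2) to an orthonormal basis gives

$$\big\|\Pi_{V_t}(\hat\Sigma_t-I)e_{j_0}-u_{j_0}\Pi_{V_t}u\big\|\le\Delta\sqrt{(1+E_t)(1+u_{j_0}^2)}=\mathfrak o\,u_{j_0}\sqrt{E_t}.$$

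Also $(\hat\Sigma_t)_{j_0j_0}-1=(1+\mathfrak o)u_{j_0}^2$. Since $\hat u_t\in\operatorname{range}(Q_t)\subseteq V_t$, it follows that

$$\|\hat u_t-Q_tu\|\le\|\hat u_t-\Pi_{V_t}u\|=\mathfrak o\sqrt{E_t}.\tag{6}$$

In particular, $\|\hat u_t\|^2$ and $\|Q_tu\|^2$ both equal $(1+\mathfrak o)E_t$, and

$$\langle\hat v,v\rangle^2=(1+o(1))E_T/\lambda.\tag{7}$$

*Step 2: Estimating the weights.* Let $\alpha_t=\langle f_t,u\rangle$ and $G_t=\langle h_t,g\rangle$. By Lemma A.1, the range of $P_t$ is spanned by $\alpha_ig+\zeta_i$ for $i\le t$. By (F1), the Gram matrix of $g,\zeta_1,\dots,\zeta_T$ is within $\Delta n_1$ of $n_1I$. Therefore

$$\|(I-P_t)g\|^2=(1\pm\Delta)\,n_1\min_{b\in\mathbb R^t}\Big[\Big(1-\sum_i\alpha_ib_i\Big)^2+\|b\|^2\Big]=\frac{(1\pm\Delta)\,n_1}{1+\|Q_tu\|^2}.$$

So $\|P_tg\|^2=\psi(\|Q_tu\|^2)\pm2\Delta n_1=(1+\mathfrak o)\psi(E_t)$. Taking differences gives $|\hat G_t^2-G_t^2|=\mathfrak o\,\psi(E_t)$.

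It remains to check the sign of $G_t$. If $\alpha_t<0$, then (6) and $\langle f_t,\hat u_t\rangle\ge0$ give $\alpha_t^2=\mathfrak oE_t$, and hence $G_t^2=\mathfrak o\,\psi(E_t)$.

If $\alpha_t\ge0$, let $g'=(I-P_{t-1})g$, which lies in $\operatorname{span}(g,\zeta_1,\dots,\zeta_{t-1})$. Then

$$G_t=\frac{\alpha_t\|g'\|^2+\langle g',\zeta_t\rangle}{\|(I-P_{t-1})(\alpha_tg+\zeta_t)\|}\ge-C\Delta\sqrt{n_1}.$$

Indeed, the Gram bound gives $|\langle g',\zeta_t\rangle|\le C\Delta n_1$ and makes the denominator at least $\sqrt{n_1}/2$. In both cases,

$$|\hat G_t-G_t|=\mathfrak o\sqrt{\psi(E_t)}.\tag{8}$$

*Step 3: The score is nearly Gaussian.* By Lemma A.1, the $i$-th bracket in $s_t$ equals

$$G_iu+z_i+\big(\hat G_i\hat u_i-G_iQ_iu-Q_iz_i\big),$$

and $\|Q_iz_i\|^2\sim\chi^2_i$. Let $Z=[z_1,\dots,z_T]$. By (6) and (8), for some unit vector $b\in\mathbb R^T$,

$$s_t=mu+Zb+r,\qquad m^2=(1+\mathfrak o)\psi(E_t),\qquad\|r\|^2=\mathfrak o\,m^2E_t.\tag{9}$$

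Every row of $Z$ has norm at most $2\ell$, so $\|Zb\|_\infty\le2\ell$ for all unit $b$.

Round $m$ to a multiple of $p^{-2}$, and $b$ to a fixed $p^{-2}$-net of the sphere. The rounding error has norm at most $1$ and can be absorbed in $r$. There are $\exp(O(\ell^3))$ rounded triples $(m,b,j)$. By a union bound, the conclusion of Lemma A.2 holds for all admissible triples at once, with $\epsilon_1=\epsilon/3$ in place of $\epsilon$.

*Step 4: Putting everything together.* Suppose first that $E_t>\ell^2$ for some $t<T$. Then $\lambda\ge\ell^2/2$ and $m^2\ge n/2$. Take $\tau=\lceil4\ell\rceil$. Off the support of $u$, an entry of $s_t$ that survives $\mathcal H_\tau$ has magnitude at most $2|r_l|$. Hence

$$\|\mathcal H_\tau(s_t)-mu\|^2=O(k\ell^2+\|r\|^2)=o(m^2\lambda).$$

Thus $E_T=(1+o(1))\lambda$, and (7) proves the theorem.

Now suppose $E_t\le\ell^2$ for all $t<T$. By (3) and (9), $M=m^4/n$ lies in the range required by Lemma A.2, and $\|r\|^2=\mathfrak oM$. Let $J$ be the largest index with $A_J\le(1+\epsilon_1)E_t$; it exists by Step 1.

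If $J<J(1-\epsilon)$, some $j>J$ violates (4) with $\kappa=1-\epsilon$. Since $(1-\epsilon)(1+\epsilon_1)^3\le1$, this gives $m^2a_j\ge(1+\epsilon_1)\theta_j$. Moreover $A_j>(1+\epsilon_1)E_t$ and $E_t/(2\ell^2)\le m^2/n\le2E_t$. Lemma A.2 then yields

$$E_{t+1}\ge(1+\epsilon_1/3)E_t.$$

Because $\lambda/a_1\le k$, this can happen only $O(\ell)$ times. So $J\ge J(1-\epsilon)$ at some $t<T$, and $E_T\ge A_{J(1-\epsilon)}/(1+\epsilon_1)$. Equation (7) completes the proof. ∎

## A.3. Proof of Theorem 3.2

Suppose an estimator violates the conclusion for infinitely many $p$. We use it to contradict Conjecture 2.1.

*Step 1: A prior on $\mathcal U(a)$.* Let $J=J(1+\epsilon)$ and $\mu=nA_J/(1+A_J)$. Overlaps are at most $1$, so $\lambda-A_J\ge\epsilon\lambda$. By (3), $\mu^2/n\ge p^\delta/4$. Together with (4), this gives

$$\mu a_{J+1}\le2\ell,\qquad na_{J+1}^2=\mathfrak o,\qquad a_{J+1}=\mathfrak oA_J.\tag{10}$$

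Also $\epsilon A_J\le ka_{J+1}\le2(1+1/A_J)/\delta$, so $A_J=O(1)$.

Let $J'=J+\lceil\ell^4\rceil$. By (10), $J'<k$ and $A_{J'}=(1+o(1))A_J$. Put $d=p-J'$. Let $w\in\mathbb R^d$ have independent entries, with mass $1/(2d)$ at each of $\pm\sqrt{a_j}$ for every $J'<j\le k$, and the remaining mass at zero. Set

$$u=(\sqrt{a_1},\dots,\sqrt{a_{J'}},w).$$

Each count $\#\{l:u_l^2\ge y\}$ has the mean prescribed by the profile. It is either deterministic, or $J'\ge\ell^4$ plus a binomial variable. Chernoff's bound and a union bound over $k$ values of $y$ show that $u\in\mathcal U(a)$ w.h.p.

*Step 2: A sequence of pivots.* Fix a small constant $\eta>0$. Start from $\alpha_0^2=A_{J'}$, $b_0=1$ and $\bar w_0=0$. For $i=0,1,\dots$, draw

$$x_i\sim\mathcal N(0,(1+\alpha_i^2)I_n),\qquad m_i=\frac{b_i\alpha_i\|x_i\|}{(1+\alpha_i^2)\sqrt{1-\eta}},\qquad y_i\sim\mathcal N(m_iw,I_d).$$

Let $\mathcal G_{i+1}$ be the history $(x_0,y_0,\dots,x_i,y_i)$, and put

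$$\bar w_{i+1}=\mathbb E[w\mid\mathcal G_{i+1}],\qquad b_{i+1}=b_i\sqrt{\frac2{\eta(1+\alpha_i^2)}},\qquad\alpha_{i+1}=b_{i+1}\|\bar w_{i+1}-\bar w_i\|.$$

Given $\mathcal G_i$, the entries of $w$ are independent and their laws are computable in polynomial time. Write $\sigma_{i,l}^2=\mathbb E[w_l^2\mid\mathcal G_i]$.

*Step 3: The first posterior is spread out.* We show that w.h.p., for some constant $c_1>0$,

$$n\sum_l\sigma_{1,l}^4\le p^{-2c_1}.\tag{11}$$

For small $\eta$, w.h.p. $(1+1/\ell)m_0^2\le(1+\epsilon/2)\mu$. Condition on such an $x_0$.

Divide the ranks $j>J'$ with $a_j\ge p^{-2}$ into $O(\ell^2)$ classes, within each of which $a_j$ varies by a factor of at most $1+1/\ell$. Consider a class whose largest rank is $j$, and fix one coordinate. Let $q\le j/d$ and $\pi$ be the prior and posterior probabilities that its value comes from this class. Let $\Lambda$ be the likelihood ratio of the class against the value zero.

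Zero has prior mass at least $1/2$, so $\pi\le\min\{1,2q\Lambda\}\le(2q\Lambda)^h$ for every $h\in[0,1]$. Write $\rho=\rho(\beta_j,\gamma_j)$. Convexity and (4) give

$$\mathbb E\pi^2=q\,\mathbb E[\pi\mid\text{class}]\le q(2q)^h\,\mathbb E_{\mathcal N(0,1)}\Lambda^{1+h}\le q(2q)^hp^{h(1+h)(1-\epsilon/4)\rho}.$$

Consequently,

$$nd\,a_j^2\,\mathbb E\pi^2\le4p^{f(h)-h\epsilon\rho/4},\qquad f(h)=\gamma_j-h(1-\beta_j)+h(1+h)\rho .$$

In the second branch of $\rho$, we have $f(1)=0$; take $h=1$. In the first branch, $f(h)=\rho(h-h_*)^2$ with $h_*=\sqrt{\gamma_j/\rho}\le1$; take $h=\max\{h_*,\epsilon/8\}$. In both cases the exponent is at most $-\epsilon^2\rho/64\le-\epsilon^2\delta/128$.

Finally, $\sigma_{1,l}^2\le p^{-2}+\sum_{\text{classes}}2a_j\pi$. The Cauchy–Schwarz and Markov inequalities now give (11).

*Step 4: The pivots shrink.* Put $R=\lceil2/c_1\rceil$. We claim that w.h.p., for all $i<R$,

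$$|\bar w_{i+1,l}-\bar w_{i,l}|\le C\sqrt\ell\,m_i\sigma_{1,l}^2,\qquad\max\{m_{i+1}^2,\,n\alpha_{i+1}^2\}\le p^{-c_1}m_i^2.\tag{12}$$

The second bound follows from the first and (11), because $b_{i+1}=O(1)$. We prove the first by induction. By (10) and the earlier instances of (12), $\|y_i\|_\infty\le C\sqrt\ell$ w.h.p.

For $i=0$, symmetry of the prior gives

$$\bar w_{1,l}=\mathbb E\big[|w_l|\tanh(m_0|w_l|y_{0,l})\mid\mathcal G_1\big],$$

and we use $|\tanh y|\le|y|$.

For $i\ge1$, we have $m_i^2a_{J+1}=\mathfrak o$. The new likelihood factor for $w_l$ is therefore

$$\exp(m_iy_{i,l}w_l-m_i^2w_l^2/2)=1+O(\sqrt\ell\,m_i|w_l|)=1+o(1).$$

It follows that $\sigma_{i+1,l}^2\le2\sigma_{i,l}^2$. The posterior mean moves by the covariance of $w_l$ with this factor, divided by the mean of the factor. By Cauchy–Schwarz, the move is at most $C\sqrt\ell\,m_i\sigma_{i,l}^2$. This proves (12).

Since $m_0^2\le2n\le2p$ and $\alpha_0=O(1)$, we conclude that w.h.p.

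$$n\alpha_R^2=o(1),\qquad b_R=\Theta(1),\qquad\|\bar w_R\|=o(1).\tag{13}$$

Let $w'=b_R(w-\bar w_R)$. By (10) and (11), w.h.p. the law of $w'$ given $\mathcal G_R$ satisfies the hypotheses of Lemma A.4 for a fixed $c>0$.

*Step 5: Building the data.* The reduction generates $\mathcal G_R$ from a dummy draw of $w$, and then discards that draw. It answers "null" if (13) or the hypotheses of Lemma A.4 fail. Otherwise it applies that lemma to the conditional law of $w'$, and splits each listed matrix into halves $Y',Y''$.

Under the alternative, consider the distinguished matrix. Its hidden vector $w'$ defines $w=\bar w_R+w'/b_R$, a draw from the posterior. So $(w,\mathcal G_R)$ has the joint law of Step 2, up to total variation $o(1)$.

Prepend a noise column to $Y'$ and call the result $Y_R$. The laws $\mathsf W(0,w')$ and $\mathsf W(\alpha_R,w')$ differ by at most $\alpha_R\sqrt n=o(1)$ in total variation, as one sees by conditioning on $g$. Up to this error, the following holds for $i=R$:

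$$Y_i\mid(w,\mathcal G_i)\ \sim\ \mathsf W\big(\alpha_i,\ b_i(w-\bar w_i)\big).\tag{14}$$

Suppose (14) holds for $i+1$. Let $e$ be a unit vector in the direction of $\bar w_{i+1}-\bar w_i$. Apply Lemma A.3(1) to $Y_{i+1}$ with $F=[e,\ I]/\sqrt2$. The result has conditional law

$$\mathsf W\Big(b_i(w-\bar w_i)\big/\sqrt{\eta(1+\alpha_i^2)}\Big).$$

This law depends only on $(w,\mathcal G_i)$, so the result is conditionally independent of $(x_i,y_i)$. Lemma A.3(2), applied with $x_i$ and $y_i-m_i\bar w_i$, now produces $Y_i$ satisfying (14). Neither operation uses $w$.

We arrive at $Y_0\sim\mathsf W(\alpha_0,w)$. One more use of Lemma A.3(1), with an isometry, spreads $\alpha_0$ over the first $J'$ coordinates. This gives data with law $\mathsf W(u)$.

*Step 6: The test.* For each listed matrix, build the data as above and run the estimator. Let $\hat w$ be the normalization of the last $d$ coordinates of $\hat v$, or any unit vector if they vanish. Answer "planted" if some listed matrix has

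$$\|Y''\hat w\|^2\ge n+\ell\sqrt n .$$

Under the null, $Y''$ is standard Gaussian and independent of $\hat w$. Each matrix passes with probability $e^{-\Omega(\ell^2)}$. The list has polynomial length, so the test answers "planted" with probability $o(1)$.

Under the alternative, with probability at least $\epsilon-o(1)$ the distinguished matrix gives

$$\langle\hat v,u\rangle^2\ge(A_J/\lambda+\epsilon)\|u\|^2\ge A_{J'}+\epsilon\lambda/2.$$

By Cauchy–Schwarz, $\langle\hat v,u\rangle^2\le A_{J'}+\langle\hat w,w\rangle^2$. Hence $\langle\hat w,w\rangle^2\ge\epsilon\delta/2$, and (13) gives $\langle\hat w,w'\rangle^2\ge c$. Conditionally, $\|Y''\hat w\|^2\sim(1+\langle\hat w,w'\rangle^2)\chi_n^2$, so this matrix then passes w.h.p.

The two error probabilities sum to at most $1-\epsilon+o(1)$, contradicting Conjecture 2.1. ∎

## A.4. Proofs of Corollaries 4.1 and 4.2

In each case (3) holds for a small enough $\delta$, so it suffices to evaluate (4).

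*Corollary 4.1, part 1.* Here $a_1\to0$, $\lambda\to\infty$ and $na_1\lambda/k\sim C_1^2C_2\ell$. Take $\epsilon$ small and let $J=J(1-\epsilon)$. Let $j$ be the largest rank with $a_j\ge(1-\epsilon)\lambda/k$, so that $A_j\ge\epsilon\lambda$.

Suppose $A_J\le\epsilon\lambda/2$. By (4), $a_i=O(\lambda/k)$ for all $i>J$. Hence $j\asymp k$ and $a_j\asymp\lambda/k$, which gives $\theta_j\sim2\rho(\beta,\gamma)\ell$. But the left side of (4) is at least $((1-\epsilon)^2C_1^2C_2-o(1))\ell$, a contradiction.

Therefore $A_J\to\infty$. Then (4) gives $\lambda-A_J=O(k\ell/n)=O(1)$, so $\omega(1-\epsilon)\to1$.

*Corollary 4.1, part 2.* By monotonicity of $\rho$, every $j\ge2$ has $\theta_j\ge(2\rho(\beta,\gamma)-o(1))\ell$. So $J(1+\epsilon)=1$ for small $\epsilon$, and $\omega(1+\epsilon)\to0$.

For exhaustive search, write the full data matrix as $gu^\top+\Xi$. W.h.p., $\|\Xi f\|=O(\sqrt{n+k\ell})=o(\sqrt{n\lambda})$ uniformly over $2k$-sparse unit vectors $f$. The maximizer of $\|(gu^\top+\Xi)f\|$ over these vectors therefore has overlap tending to $1$.

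*Corollary 4.2, part 1.* For $j\ge2$ we have $\gamma_j=o(1)$, so $\theta_j\sim2\log(p/j)$, which is smallest at $j=k$. Also

$$\frac{nA_1}{1+A_1}\,a_k\sim\frac{2C}{C^*}\log(p/k).$$

For $\kappa$ near $1$, it follows that $J(\kappa)=1$ if $C<C^*$, and $J(\kappa)=k$ if $C>C^*$.

*Corollary 4.2, part 2.* Uniformly in $J<k$, we have $\frac{nA_J}{1+A_J}a_{J+1}\asymp\ell(k/J)^{2s-1}$. So (4) fails whenever $J/k$ is below a small constant. For $J\sim xk$ with $x>0$, every $j>J$ has $\theta_j\sim2\log(p/k)$. Moreover $A_J/\lambda\to x^{1-s}$, and

$$\frac{nA_J}{1+A_J}\,a_{J+1}\sim\frac{C\lambda^2(1-s)\,x^{1-2s}}{1+\lambda x^{1-s}}\,\log(p/k).$$

The fraction on the right is continuous and strictly decreasing in $x$. As $\kappa\to1$, the rule stops where it equals $2$, or at $x=1$ if it stays above $2$. Substituting $y=x^{1-s}$ gives the stated equation. ∎
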